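# Constant-Depth Shadows Predict All Low Frobenius Norm Observables of 2-Design Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ansatz Independent Shadow Optimization (AISO) trains variational circuits on shadows collected with brickwork circuits of depth $\Theta(\log n)$. Its analysis gains only constants when the input comes from a 2-design instead of a 1-design. We ask whether the randomness of the input can replace the depth of the measurement, and show that it can. For almost every state of an exact or approximate 2-design, depth $O(\log(B/\epsilon))$ and $O(B^2\epsilon^{-2}\log C)$ copies suffice to predict any $C$ observables of Frobenius norm at most $B$ to error $\epsilon$. Neither resource grows with $n$, and the observables may depend on the input. For fidelities this depth is optimal up to a constant factor, whereas 1-design inputs can require depth $\Omega(\log n)$. With no entangling gates at all, fidelity estimation on 2-design inputs takes $n^{\Theta(\log(1/\epsilon))}$ copies. The results apply to variational state preparation and circuit synthesis, with polynomial-time cost evaluation.

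## Introduction

Near-term quantum devices can run only a limited number of circuits, each of limited depth. Variational Quantum Algorithms (VQAs) strain the first resource, because every evaluation of the cost function consumes new copies of the input. Classical shadows (Huang, Kueng, and Preskill 2020) let one measure first and evaluate the cost function classically afterwards.

Basheer et al. (2023b) developed this idea into AISO, which handles observables of low Frobenius norm and most shallow ansatzes. Their applications are Variational Quantum State Preparation (VQSP) and Variational Quantum Circuit Synthesis (VQCS). They measure at depth $\Theta(\log n)$ and assume a random input. Strengthening that assumption from a 1-design to a 2-design improves their constants.

A 2-design state, however, has already been scrambled. **Does it need to be scrambled again before it is measured?** An answer must cover observables correlated with the input, since a successful run of VQSP ends near the projector onto the input itself.

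We answer the question as follows.

1. *Constant depth suffices.* For 2-design inputs, the brickwork measurements of AISO achieve the sample complexity of global Clifford shadows at a depth independent of $n$. Only the post-processing changes. One set of typical inputs works for all observables (Theorem 1).

2. *The cost function remains efficiently computable.* The result covers VQSP and VQCS for the ansatzes allowed in AISO, including targets generated by random circuits of logarithmic depth (Theorem 2).

3. *Depth zero has polynomial cost.* Random single-qubit Pauli measurements give any fidelity of a 2-design input from $n^{O(\log(1/\epsilon))}$ copies (Theorem 3).

4. *Both bounds are tight.* For fidelities, the depth in item 1 and the exponent in item 3 are optimal up to constant factors, even for Haar random inputs (Theorem 4). For 1-design inputs, constant depth can require exponentially many copies (Theorem 5).

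After reviewing related work and background, we describe the estimator and its applications. We then treat single-qubit measurements and lower bounds. The proofs are in the Technical Appendix.

## Related Works

Bertoni et al. (2022) analyzed brickwork shadows of logarithmic depth for 1-design inputs and a fixed observable. Schuster, Haferkamp, and Huang (2025) obtained guarantees for all inputs using two layers of blocks of logarithmic size. Cho, Oh, and Kim (2026) gave an unbiased estimator with Frobenius norm variance for that ensemble. The depth of these circuits grows with $n$. Zhang et al. (2026) reach constant depth using all-to-all connectivity, mid-circuit measurements and feedforward. We use only nearest-neighbor gates and no ancillas.

The closest work concerns certification, where the *known target* is typical. Huang, Preskill, and Soleimanifar (2024) measure most qubits and compare the remaining state with the corresponding conditional state of the target. We borrow this idea. Coladangelo et al. (2026), Coladangelo, Li, and Slote (2026) and Du et al. (2025) obtain robust tests with constantly many copies for Haar random targets. The last work also covers random graph states. These tests compare the infidelity with thresholds a constant factor apart. Here the *unknown input* is typical, only its second moment is constrained, and arbitrary observables are estimated to any prescribed accuracy.

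Using a state's own scrambling to estimate fidelity also underlies cross-entropy benchmarks (Mark et al. 2023), which rely on assumptions about the errors.

Our martingale argument is inspired by spectral independence and localization schemes (Anari, Liu, and Oveis Gharan 2020; Chen and Eldan 2022). Lemma 4 uses the domain-wall description of random circuits (Dalzell, Hunter-Jones, and Brandão 2022; Ippoliti et al. 2023). Theorem 4 uses the moment-matching method from statistics (see Wu and Yang 2016).

## Background

### States and Designs

We write $\psi,\phi$ for unit vectors and $\langle O\rangle_v=\langle v|O|v\rangle$ for any vector $v$, normalized or not. The weight of a Pauli string $P$ is $|P|$. An ensemble of $n$-qubit states is an *$\eta$-approximate 2-design* if

$$\mathbb E\,(|\psi\rangle\langle\psi|)^{\otimes2}\preceq(1+\eta)\frac{I+F}{2^n(2^n+1)},\tag{1}$$

where $F$ swaps the two copies. This is one half of the usual relative-error definition. Random one-dimensional circuits of depth $O(\log(n/\eta))$ generate such ensembles (Schuster, Haferkamp, and Huang 2025; Heinrich et al. 2025).

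### Shallow Shadows

Let $n$ be even and place the qubits on a ring. The ensemble $\mathcal U_d$ has $d$ brickwork layers of independent uniform two-qubit Clifford gates. The ensemble $\mathcal U_0$ consists of independent uniform single-qubit Cliffords. A *record* is a pair $(U,u)$, where $U\sim\mathcal U_d$ is given by its gates and $u$ is the outcome of measuring $U\psi$ in the standard basis.

We use two facts from Huang, Kueng, and Preskill (2020). First, suppose a $k$-qubit state $\sigma$ is measured after a uniform $k$-qubit Clifford $G$, with outcome $u$, and put

$$\hat\sigma=(2^k+1)G^\dagger|u\rangle\langle u|G-I.\tag{2}$$

For Hermitian $A$, the variable $\operatorname{tr}(A\hat\sigma)$ has mean $\operatorname{tr}(A\sigma)$ and variance at most $3\|A\|_F^2$. Second, median-of-means estimates the means of $C$ variables of variance at most $v$, to error $\epsilon$ with probability $1-\delta$, from $O(v\epsilon^{-2}\log(2C/\delta))$ samples.

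### Variational Quantum Algorithms

A VQA optimizes $\langle U(\boldsymbol\theta)^\dagger OU(\boldsymbol\theta)\rangle_\psi$ over the parameters of an ansatz $U(\boldsymbol\theta)$. Let $R_U$ be the largest number of gates touching or crossing one wire. AISO assumes $R_U=O(\log n)$, so that the ansatz is a matrix product operator of polynomial bond dimension.

## Constant-Depth Shadow Optimization

### Method

Fix an integer $\ell\ge1$ and let $k=22\ell$. We read each record as a compression of the input to $k$ qubits, followed by a Clifford shadow of those qubits.

**Step 1: Locate a Clifford block.** Every $k$-qubit Clifford has a brickwork implementation on a line of depth $d_0=O(k)$ (Maslov and Roetteler 2018). Let $d\ge d_0$. Given $U$, draw $H\sim\mathcal U_0$ classically and write $U=HU_0$ by absorbing $H^\dagger$ into the last layer. Then $U_0\sim\mathcal U_d$ is independent of $H$.

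Mark $\lfloor n/(k+2)\rfloor$ intervals of $k$ qubits, separated by at least two qubits. The *window* of an interval consists of the gates touching it in the last $d_0$ layers of $U_0$. For each $k$-qubit Clifford, fix one filling of the window that implements it and has identities on all gates leaving the interval. Call a window *clean* if it has one of these fillings.

Windows are independent, and each is clean with probability at least $11520^{-kd_0}$. Above a threshold $n=2^{O(k^2)}$, a clean window therefore exists with a known probability $p_0\ge1/2$. Let $J$ be the first interval with a clean window, and obtain $V$ from $U_0$ by replacing that window by identities. Then

$$U=(G_J\otimes H_{J^c})V,$$

where $G$ is a uniform Clifford on $J$, and $G$, $H_{J^c}$ and $(V,J)$ are independent.

**Step 2: Form the compression.** Put

$$|s\rangle=H_{J^c}^\dagger|u_{J^c}\rangle,\qquad S=2^{(n-k)/2}(I_J\otimes\langle s|)V.$$

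Define a reference law $\mu$ as follows. Draw $(V,J)$ as above, conditioned on a clean window existing. Draw each $s_i$ independently and uniformly from the six Pauli eigenstates. This law can be sampled classically, and $\mathbb E_\mu S^\dagger S=I$.

In the experiment, $(V,J,s)$ has density $\|S\psi\|^2$ with respect to $\mu$. Given these data, $(G,u_J)$ yields a shadow $\hat\sigma$ of $S\psi/\|S\psi\|$ through Eq. (2).

**Step 3: Compress the observable.** Let $\|O\|_F\le B$. Let $\Pi$ project onto the eigenvectors of $O$ with eigenvalues of modulus above $\epsilon/4$. Within the range of $\Pi$, let $Q=Q(S)$ project onto the eigenvectors of $\Pi S^\dagger S\Pi$ with eigenvalue at most 4. Thus $Q$ discards the directions that $S$ stretches too much.

To compensate for them, let $O^*$ be the operator on the range of $\Pi$ that solves

$$\mathbb E_\mu[QO^*Q]=\Pi O\Pi.\tag{3}$$

We will show that the solution exists and is unique.

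**Step 4: Estimate.** Assign to the record the value

$$\hat o=p_0^{-1}\operatorname{tr}(SQO^*QS^\dagger\hat\sigma),\tag{4}$$

or $0$ if no window is clean. Return the median-of-means over all records.

For a fidelity observable $O=|\phi\rangle\langle\phi|$, this becomes

$$\hat o=\frac{\mathbf 1[\|S\phi\|\le2]}{p_0\,\pi_\phi}\,\langle S\phi|\hat\sigma|S\phi\rangle,\qquad \pi_\phi=\mu(\|S\phi\|\le2)\ge\tfrac34.\tag{5}$$

Discarding a constant fraction of the data would normally cause a constant bias. Here it does not, because $\langle S\phi|S\psi\rangle$ is close to $\langle\phi|\psi\rangle$ for most individual compressions. Proving this for every $\phi$ is our main task.

### Sample Complexity

**Theorem 1.** *Let $0<\epsilon\le B$. There are $\ell,d=O(\log(2B/\epsilon))$ and $n_0=2^{O(d^2)}$ such that, for every even $n\ge n_0$, some set $\mathcal T$ of $n$-qubit states has the following properties.*

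*(a) A state drawn from any $\eta$-approximate 2-design lies in $\mathcal T$ with probability at least $1-2n^2(2\eta+0.95^n)$.*

*(b) Let $\psi\in\mathcal T$, let $\delta\in(0,1)$, and let $O_1,\dots,O_C$ be any observables of Frobenius norm at most $B$. From*

$$T=O\!\left(\frac{B^2}{\epsilon^2}\log\frac{2C}{\delta}\right)$$

*records of $\mathcal U_d$, the method estimates every $\langle O_c\rangle_\psi$ to error $\epsilon$ with probability at least $1-\delta$.*

The observables may depend on $\psi$ in any way, but not on the records.

The threshold $n_0$ is very large, partly because we wait for a clean window to occur by chance. The device can instead append a random Clifford on a fixed interval $J$, which adds depth $O(d)$. For exact 2-designs the threshold then falls to $O(d^2)$, as noted after the proof.

## Applications

**Theorem 2.** *Let $B=1$, and let $\phi$ be a matrix product state of bond dimension $D$. With probability $1-\delta$, the estimate of $|\langle\phi|\psi\rangle|^2$ in Theorem 1 can be computed classically, to additional error $\epsilon$, in time $\operatorname{poly}(n,D,1/\epsilon,T,\log(1/\delta))$.*

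### Variational Quantum State Preparation

VQSP maximizes the fidelity between $\psi$ and $U(\boldsymbol\theta)^\dagger|0\rangle$. Theorems 1 and 2 apply whenever $R_U=O(\log n)$. Since $\eta=n^{-3}$ suffices, the target may be the output of a random circuit of logarithmic depth. Such a target can be represented exactly by an admissible ansatz.

An optimizer chooses its queries after seeing earlier estimates. To allow this, suppose that the $p$ parameters are the angles of $p$ Pauli rotations, and round each to a grid of spacing $\epsilon/p$. Rounding changes the fidelity by at most $\epsilon$, and the grid has $(O(p/\epsilon))^p$ points. Hence

$$O\big(\epsilon^{-2}(p\log(2p/\epsilon)+\log(1/\delta))\big)$$

records of depth $O(\log(2/\epsilon))$ give the entire landscape to error $O(\epsilon)$.

### Variational Quantum Circuit Synthesis

For an unknown gate $W$, VQCS maximizes the fidelity between the Choi states $|W\rangle$ and $|U(\boldsymbol\theta)\rangle$. If we interleave the two registers, the latter has bond dimension $2^{O(R_U)}$.

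Let $\Pi_\pm$ project onto the symmetric and antisymmetric subspaces of two copies of one register. If $W$ comes from a unitary 2-design, then

$$\mathbb E(|W\rangle\langle W|)^{\otimes2}=4^{-n}\sum_\pm\frac{\Pi_\pm\otimes\Pi_\pm}{\operatorname{tr}\Pi_\pm}.$$

This satisfies Eq. (1) on $2n$ qubits with $\eta=3\cdot2^{-n}$. For a unitary design of relative error $\eta'$, the bound gains a factor $1+\eta'$. The conclusions for VQSP therefore hold for VQCS as well.

## Single-Qubit Measurements

The predecessor of AISO (Basheer et al. 2023a) uses records from $\mathcal U_0$ and is restricted to local observables. For 2-design inputs, the same data also determine global cost functions at polynomial cost.

**Theorem 3.** *Fix $\epsilon\in(0,1/2]$. There is $b=O(\log(1/\epsilon))$ such that, for all large $n$, some set $\mathcal T_0$ has the following properties. A state from any $\eta$-approximate 2-design lies in $\mathcal T_0$ with probability at least $1-n^b(2\eta+0.95^n)$. For every $\psi\in\mathcal T_0$, its fidelities with any $C$ pure states can be estimated to error $\epsilon$, with probability $1-\delta$, from $n^b\log(2C/\delta)$ records of $\mathcal U_0$.*

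## Lower Bounds

Say that a procedure *estimates fidelities on an ensemble* if the following holds for a set of inputs $\psi$ of probability at least $0.9$. Given any $\phi$ and $T$ records of $\psi$, it returns $|\langle\phi|\psi\rangle|^2$ to error $\epsilon$ with probability at least $2/3$. Its computation is unrestricted.

**Theorem 4.** *Fix integers $d\ge0$ and $w\ge1$, and let $\epsilon\le8^{-(d+3)w}$. Estimating fidelities on the Haar ensemble from records of $\mathcal U_d$ requires $T=\Omega_{d,w}(n^{w/6})$.*

Taking $w=1$ shows that a number of copies independent of $n$ requires $d>\log_8(1/\epsilon)-3$. Taking $d=0$ shows that the exponent in Theorem 3 has the right order.

For 1-designs, a standard GHZ argument gives a much stronger obstruction.

**Theorem 5.** *There is a state 1-design on which estimating fidelities to error $\epsilon<1/2$ from records of $\mathcal U_d$ requires*

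$$T\ge\tfrac13\exp\!\Big(\tfrac13(2/5)^d\big\lfloor n/(2d+2)\big\rfloor\Big).$$

## Conclusion and Future Direction

When observables may depend on the input, the second moment of the input ensemble has a large effect on the required measurement depth. A 1-design can require depth $\Omega(\log n)$ for polynomial sample complexity. For 2-designs, depth $\Theta(\log(1/\epsilon))$ is necessary and sufficient to estimate fidelities with a number of copies independent of $n$.

Our constants are large, and we have not tested the estimator numerically. The results concern cost evaluation and do not guarantee that an optimizer converges. It remains open whether the exponent $\Omega(\log(1/\epsilon)/d)$ of Theorem 4 can be attained at intermediate depths.

## Technical Appendix

We first prove four lemmas and then Theorems 1–5. Implied constants are absolute, except in the proof of Theorem 4.

### Scrambled Inputs

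Lemmas 1 and 3 hold for any law of $(V,J)$ with $V$ unitary and $|J|=k<n$. Extend $\mu$ by a uniformly random ordering $i_1,\dots,i_{n-k}$ of $J^c$. For $0\le t\le n-k$, define

$$\psi_t=2^{t/2}(I\otimes\langle s_{i_1}\cdots s_{i_t}|)V\psi,$$

so that $\psi_{n-k}=S\psi$. For a vector $v$ on any number of qubits, put

$$\chi(v)=(\|v\|^2-1)^2+\sum_{R\ne I}6^{-|R|}\langle R\rangle_v^2,$$

where $R$ ranges over Pauli strings. Call $\psi$ *$\zeta$-scrambled* if

$$\chi(\psi)\le\zeta\quad\text{and}\quad\mathbb E_\mu\chi(\psi_t)\le(3/4)^{n-t}+\zeta\quad(0\le t\le n-k).$$

For $\zeta\le1$ this implies $\mathbb E_\mu\|S\psi\|^4\le3$.

**Lemma 1.** *A state from an $\eta$-approximate 2-design is $\zeta$-scrambled except with probability at most $(n+1)(2\eta+0.95^n)/\zeta$.*

*Proof.* Fix $V$, $J$ and the ordering. Let $F_i$ swap the two copies of qubit $i$. We have $XX+YY+ZZ=2F_i-I$ and $\mathbb E(2|s_i\rangle\langle s_i|)^{\otimes2}=\frac23(I+F_i)$. Since $\mathbb E_s\|\psi_t\|^2=1$, it follows that $1+\mathbb E_s\chi(\psi_t)=\langle M\rangle_{(V\psi)^{\otimes2}}$, where

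$$M=\bigotimes_{i\in\{i_1,\dots,i_t\}}\tfrac23(I+F_i)\ \otimes\bigotimes_{\text{other }i}\big(\tfrac56I+\tfrac13F_i\big)=\sum_{A\subseteq[n]}\omega_A\prod_{i\in A}F_i.$$

The coefficients $\omega_A$ are nonnegative and satisfy

$$\sum_A\omega_A2^{-|A|}=1,\qquad\sum_A\omega_A2^{-|A^c|}=(3/4)^{n-t},\qquad\sum_A\omega_A\le(4/3)^n.$$

For any pure state, the purity of subsystem $A$ is at least

$$\max(2^{-|A|},2^{-|A^c|})\ge2^{-|A|}+2^{-|A^c|}-2^{-n/2}.$$

As $4/(3\sqrt2)<0.95$, the quantity

$$e_t(\psi)=\mathbb E_\mu\chi(\psi_t)-(3/4)^{n-t}+0.95^n$$

is nonnegative for every $\psi$.

On the other hand, $M\succeq0$. So Eq. (1) bounds the average of $\langle M\rangle$ over $\psi$ by $(1+\eta)(1+(3/4)^{n-t})$. Hence $\mathbb E_\psi e_t\le2\eta+0.95^n$. The case $V=I$, $t=0$ gives the same bound for $\mathbb E_\psi\chi(\psi)$. Apply Markov's inequality to these at most $n+1$ variables. ∎

We next use hypercontractivity (Montanaro and Osborne 2010). A Hermitian combination $A$ of Pauli strings of weight at most $L$ satisfies $\|A\|_4\le3^{L/2}\|A\|_2$, in Schatten norms defined with the normalized trace. Splitting into Hermitian parts extends this to complex coefficients at the cost of a factor $\sqrt2$. The diagonal case is Bonami's inequality for polynomials in random signs.

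**Lemma 2.** *For all vectors $u,v$ and all integers $L\ge0$,*

$$\sum_{|P|\le L}|\langle u|P|v\rangle|^2\le\|u\|^2\big(1+2\cdot18^L\sqrt{\chi(v)}\big).$$

*Proof.* Let $A=\sum_{|P|\le L}c_PP$ with $\sum|c_P|^2=1$. The Pauli coefficients $\alpha_R$ of $A^\dagger A$ vanish above weight $2L$. They satisfy $\alpha_I=1$ and $(\sum\alpha_R^2)^{1/2}=\|A\|_4^2\le2\cdot3^L$. By Cauchy–Schwarz,

$$\|Av\|^2=1+\sum_{|R|\le2L}\alpha_R\big(\langle R\rangle_v-\mathbf 1[R=I]\big)\le1+2\cdot3^L6^L\sqrt{\chi(v)}.$$

Now maximize $|\langle u|A|v\rangle|^2\le\|u\|^2\|Av\|^2$ over $c$. ∎

### Overlaps After Compression

Expanding $|s\rangle\langle s|$ in the Pauli basis gives

$$Z_\phi:=\langle S\phi|S\psi\rangle=\sum_{P\text{ on }J^c}\langle P\rangle_s\,\langle\phi|V^\dagger PV|\psi\rangle.$$

Under $\mu$, the functions $\langle P\rangle_s$ are orthogonal, with squared norms $3^{-|P|}$. Let $Z_\phi^<$ be the part of the sum with $|P|<\ell$. The next lemma shows that the remainder is small for every $\phi$.

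**Lemma 3.** *Let $k=22\ell$, and let $\psi$ be $\zeta$-scrambled with $\zeta\le18^{-2\ell}(1+\ln n)^{-16}$. There is an event $\mathcal G$ with $\mu(\mathcal G^c)=O(2^{-\ell/2})$ such that every unit vector $\phi$ satisfies*

$$\mathbb E_\mu\big[|Z_\phi-Z_\phi^<|^2\mathbf 1_{\mathcal G}\big]=O(2^{-\ell/2}).$$

*Proof.* Reveal $(V,J)$, and then reveal the pairs $(i_t,s_{i_t})$ one at a time. Let $\mathbb E_t$ denote expectation conditioned on the first $t$ pairs and on $(V,J)$. Let $r=n-k-t$ count the unrevealed qubits of $J^c$.

After substituting the revealed values, write $Z_\phi-Z_\phi^<=\sum_Pb_P(t)\langle P\rangle_s$, with $P$ supported on those $r$ qubits. Since $Z^<_\phi$ has degree below $\ell$,

$$b_P(t)=\langle\phi_t|P|\psi_t\rangle\qquad\text{for }|P|\ge\ell.\tag{6}$$

The next step chooses a qubit $i$, an axis $\sigma\in\{X,Y,Z\}$ and a sign, all uniformly. For $P$ avoiding $i$, it replaces $b_P$ by $b_P\pm b_{P\sigma_i}$. Therefore $a_j(t)=\sum_{|P|=j}|b_P(t)|^2$ satisfies

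$$\mathbb E_ta_j(t+1)=\Big(1-\frac jr\Big)a_j(t)+\frac{j+1}{3r}a_{j+1}(t).\tag{7}$$

Set $L_t=\ell+\lceil2\log_2(1+\ln r)\rceil$ for $r\ge1$, and $L_{n-k}=\ell$. This sequence is nonincreasing. Define

$$\Phi_t=\sum_{j<L_t}3^{-j}a_j(t),$$

so that $\Phi_{n-k}=|Z_\phi-Z_\phi^<|^2$. Multiply Eq. (7) by $3^{-j}$ and sum over $j<L_t$. The sum telescopes, giving

$$\mathbb E_t\Phi_{t+1}\le\Phi_t+\frac{L_t}{r}3^{-L_t}a_{L_t}(t).$$

By Eq. (6), Lemma 2 and the inequality $L\le(3/2)^L$,

$$\mathbb E_t\Phi_{t+1}\le\Phi_t+c_t\|\phi_t\|^2,\qquad c_t=\frac{2^{-L_t}+2\cdot9^{L_t}\sqrt{\chi(\psi_t)}}{r}.\tag{8}$$

Note that $c_t$ does not depend on $\phi$.

We now bound the sum of the $c_t$. We have $2^{-L_t}\le2^{-\ell}(1+\ln r)^{-2}$ and $9^{L_t}\le9^{\ell+1}(1+\ln r)^7$. The scrambling condition gives $\mathbb E\sqrt{\chi(\psi_t)}\le(3/4)^{11\ell+r/2}+\sqrt\zeta$. Since $9(3/4)^{11}<1/2$,

$$\mathbb E\big[9^{L_t}\sqrt{\chi(\psi_t)}\big]\le9\cdot2^{-\ell}\Big[(1+\ln r)^7(3/4)^{r/2}+\frac1{1+\ln n}\Big].\tag{9}$$

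The series $\sum_r1/(r(1+\ln r)^2)$ converges, and $\sum_{r\le n}1/r\le1+\ln n$. Hence $\mathbb E\sum_tc_t=O(2^{-\ell})$.

Initially $a_j(0)=0$ for $j<\ell$. Applying Lemma 2 at each remaining level, and then Eq. (9), gives

$$\mathbb E\Phi_0=O\big(3^{-\ell}+9^{L_0}\mathbb E\sqrt{\chi(\psi_0)}\big)=O(2^{-\ell}).$$

Let $\mathcal G$ be the event that $\sum_tc_t\le2^{-\ell/2}$. Markov's inequality gives the claimed bound on $\mu(\mathcal G^c)$. Let $\tau$ be the first $t$ with $c_0+\dots+c_t>2^{-\ell/2}$, or $n-k$ if there is none.

The variable $\mathbf 1[t<\tau]c_t$ is known at time $t$, and $\|\phi_t\|^2$ is a martingale of mean one. So Eq. (8) yields

$$\mathbb E\Phi_\tau\le\mathbb E\Phi_0+\mathbb E\sum_{t<\tau}c_t\|\phi_t\|^2=\mathbb E\Phi_0+\mathbb E\Big[\|S\phi\|^2\sum_{t<\tau}c_t\Big]\le\mathbb E\Phi_0+2^{-\ell/2}.$$

Finally, $\Phi_\tau\ge0$ always, and $\tau=n-k$ on $\mathcal G$. ∎

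The brickwork circuit is needed to suppress the nonconstant terms of $Z_\phi^<$. Put $m_R=\mathbb E_{U\sim\mathcal U_d}3^{-|URU^\dagger|}$. This is also the probability that $URU^\dagger$ is diagonal.

**Lemma 4.** *If $d\ge1$ and $n>4d$, then $m_R\le4\cdot0.91^d$ for every Pauli string $R\ne I$.*

*Proof.* Let $A_0$ contain each qubit independently with probability $2/3$. Then $3^{-|P|}$ is the probability that the support of $P$ avoids $A_0$.

We pull this event back through the layers. A random gate sends a nonidentity two-qubit Pauli to one that avoids a specified qubit with probability $1/5$. So a pair with exactly one member in $A_t$ lies entirely in $A_{t+1}$ with probability $4/5$, and entirely outside it otherwise. Other pairs do not change. For any $i$ in the support of $R$, we obtain $m_R\le\Pr[i\notin A_d]$.

Realize each update by giving both qubits the OR of their memberships, the left membership, or the right membership, with probabilities $3/5,1/5,1/5$. These rules preserve unions. Thus $A_d=\bigcup_{j\in A_0}A_d^j$, where $A_0^j=\{j\}$.

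Keep only starting points in $K=\{i,\dots,i+h-1\}$, where $h=\lceil d/7\rceil$. From any starting set, $4^{-|A_t|}$ is a martingale. So the union of the retained sets is empty at time $d$ with probability at most $\mathbb E4^{-|A_0\cap K|}=2^{-h}$.

While nonempty, $A_t^j$ is an interval. After the first layer, each endpoint takes one step per layer, outward with probability $4/5$ and inward otherwise. The outward displacement $\xi$ of one step satisfies $\mathbb E2^{-\xi}=4/5$. Markov's inequality for the two endpoints gives

$$\Pr[A_d^j\ne\emptyset,\ i\notin A_d^j]\le2^{|i-j|}(4/5)^{d-1}.$$

Summing over $j\in K$ gives $m_R\le2^{-h}+2^h(4/5)^{d-1}\le4\cdot0.91^d$. ∎

### Proof of Theorem 1

Take $\ell=\lceil c\log(2B/\epsilon)\rceil$ for a large constant $c$, and $d=\max(d_0,4\ell)$. Let $\mathcal T$ be the set of $\zeta$-scrambled states with $\zeta=1/n$. Part (a) follows from Lemma 1. Choose $n_0=2^{O(d^2)}$ so that Lemmas 3 and 4 apply, $p_0\ge1/2$, and $18^{2d\ell}\sqrt\zeta\le1$.

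*Overlaps are preserved.* For $P$ supported on $J^c$, we have $V^\dagger PV=U_0^\dagger PU_0$. This is a signed Pauli string of weight at most $2d|P|$. Removing the conditioning on a clean window costs a factor of at most two. By orthogonality and Lemmas 2 and 4,

$$\mathbb E_\mu|Z_\phi^<-\langle\phi|\psi\rangle|^2\le2\sum_{0<|R|\le2d\ell}m_R|\langle\phi|R|\psi\rangle|^2\le24\cdot0.91^d.$$

Since $0.91^4<2^{-1/2}$, Lemma 3 now gives some $\gamma=O(2^{-\ell/2})$ such that, for every unit vector $\phi$,

$$\mu(\mathcal G^c)\le\gamma,\qquad\mathbb E_\mu\big[|Z_\phi-\langle\phi|\psi\rangle|^2\mathbf 1_{\mathcal G}\big]\le\gamma.\tag{10}$$

*The estimator is well defined.* From $\Pi-Q\preceq\frac14\Pi S^\dagger S\Pi$ we get $\mathbb E_\mu Q\succeq\frac34\Pi$. Consider operators on the range of $\Pi$ with the Hilbert–Schmidt inner product. Left and right multiplication by $Q$ are commuting orthogonal projections $\mathsf L$ and $\mathsf R$, so $\mathsf{LR}\succeq\mathsf L+\mathsf R-\mathrm{id}$. Averaging gives $\mathbb E_\mu\mathsf{LR}\succeq\frac12\mathrm{id}$. Thus Eq. (3) has a unique solution. It is Hermitian and satisfies $\|O^*\|_F\le2B$.

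*Variance.* Since $\|SQ\|\le2$, the compressed observable in Eq. (4) has Frobenius norm at most $8B$. The variance bound for Eq. (2) gives

$$\mathbb E\hat o^2\le p_0^{-1}\cdot4(8B)^2\le512B^2.$$

*Bias.* Let $x=\Pi\psi$ and $y=\Pi S^\dagger S\psi$. By Step 2 and Eq. (3),

$$\mathbb E\hat o=\mathbb E_\mu\langle QO^*Q\rangle_y,\qquad\langle\Pi O\Pi\rangle_\psi=\mathbb E_\mu\langle QO^*Q\rangle_x.$$

Put $h=1+2\|S\psi\|$. Then $\|Qx\|+\|Qy\|\le h$ and $\mathbb E_\mu h^4=O(1)$. The two integrands differ by at most $2Bh\min(\|y-x\|,h)$.

The rank of $\Pi$ is at most $16B^2/\epsilon^2$. Summing Eq. (10) over an orthonormal basis of its range gives

$$\mathbb E_\mu[\|y-x\|^2\mathbf 1_{\mathcal G}]\le16B^2\gamma/\epsilon^2.$$

Apply Cauchy–Schwarz separately on $\mathcal G$ and $\mathcal G^c$. For $c$ large enough,

$$|\mathbb E\hat o-\langle\Pi O\Pi\rangle_\psi|=O(B^2\sqrt\gamma/\epsilon)\le\epsilon/4.$$

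Also $\|O-\Pi O\Pi\|\le\epsilon/4$, so the total bias is at most $\epsilon/2$. Median-of-means with error $\epsilon/2$ proves (b). ∎

If the device appends the Clifford block, the same proof applies with $V=U_0$, a fixed $J$ and $p_0=1$. For an exact design we may take $\zeta=0.97^n$. All conditions then hold above a threshold $n=O(d^2)$, and Lemma 1 gives failure probability $e^{-\Omega(n)}$.

### Proof of Theorem 2

Every cut of the line $1,\dots,n$ is crossed by $O(d)$ gates of $V$. Hence $V\phi$ has bond dimension $2^{O(d)}D$. The $2^k$ entries of $S\phi$ can therefore be computed in time $\operatorname{poly}(n,D,2^d)$, and $2^d=\operatorname{poly}(1/\epsilon)$.

It remains to compute the factor $\pi_\phi$ in Eq. (5), which is common to all records. By Hoeffding's inequality, $O(\epsilon^{-2}\log(2/\delta))$ classical samples from $\mu$ estimate it to error $\epsilon/4$. Since $\pi_\phi\ge3/4$, this changes the output by a relative error of at most $\epsilon/2$. An accurate estimate has modulus at most 2, so the additional error is at most $\epsilon$. ∎

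### Proof of Theorem 3

Set

$$j=\lceil\log_2(4/\epsilon)\rceil,\qquad\ell=\lceil64(j+1)\log_2n\rceil,\qquad\zeta=18^{-4\ell}=n^{-O(j)}.$$

Take $V=I$ and a fixed set $J$ of $22\ell$ qubits. Let $\mathcal T_0$ be the set of $\zeta$-scrambled states. Lemma 1 bounds its probability as claimed. For large $n$, Lemma 3 applies, and Lemma 2 gives

$$\sum_{|R|\le2\ell}|\langle\phi|R|\psi\rangle|^2\le3.\tag{11}$$

We first estimate a smoothed fidelity and then remove the smoothing.

*Estimating the smoothed fidelity.* Define

$$f(\phi)=\mathbb E_\mu|Z_\phi^<|^2=\sum_{P\text{ on }J^c,\ |P|<\ell}3^{-|P|}|\langle\phi|P|\psi\rangle|^2.$$

A record gives a Pauli eigenstate $s_i$ on every qubit. Let $E$ be the event $\|S\phi\|^2\le2^{\ell/8}$, and put

$$\hat f(\phi)=\mathbf 1_E\,\Big\langle S\phi\Big|\bigotimes_{i\in J}(3|s_i\rangle\langle s_i|-I)\Big|S\phi\Big\rangle.$$

The tensor product is an unbiased estimate of the conditional state on $J$, and its norm is $2^k$. Hence $|\hat f(\phi)|\le2^{23\ell}$ and $\mathbb E\hat f(\phi)=\mathbb E_\mu[|Z_\phi|^2\mathbf 1_E]$.

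The event $E\cap\mathcal G^c$ contributes at most $2^{\ell/8}\sqrt{3\mu(\mathcal G^c)}=O(2^{-\ell/8})$ to this mean. Let $E'=E\cap\mathcal G$. Its complement has probability $\beta=O(2^{-\ell/8})$.

By Eq. (11), the degree-$i$ part of $Z_\phi^<$ has $L^2(\mu)$ norm $O(3^{-i/2})$. Conditioned on the measurement axes, it is a polynomial in random signs. Bonami's inequality therefore bounds its $L^4(\mu)$ norm by $O(3^{i/2})$. It follows that

$$\|Z_\phi^<(1-\mathbf 1_{E'})\|_2=O\Big(\sum_i\min(3^{-i/2},3^{i/2}\beta^{1/4})\Big)=O(\beta^{1/8}).$$

Together with Lemma 3, this gives $\|Z_\phi\mathbf 1_{E'}-Z_\phi^<\|_2=O(2^{-\ell/64})$. Since $\|Z_\phi^<\|_2\le\sqrt3$, every unit vector $\phi$ satisfies

$$|\mathbb E\hat f(\phi)-f(\phi)|=O(2^{-\ell/64})=O(n^{-j-1}).\tag{12}$$

*Removing the smoothing.* Consider functions on Pauli strings supported on $J^c$, ignoring phases. Define

$$(\mathsf N_ig)(R)=\tfrac14\big[g(X_iR)+g(Y_iR)+g(Z_iR)-g(R)\big].$$

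For $g(R)=3^{-|R|}$, a calculation on each qubit gives

$$\Big(\prod_{i\in A}\mathsf N_i\Big)g(R)=\mathbf 1[A\subseteq\operatorname{supp}R]\,3^{-|R|}.$$

The operator $\sum_{|A|\le j}(-1)^{|A|}\prod_{i\in A}\mathsf N_i$ is a convolution. Its coefficients $c_P$ vanish above weight $j$ and satisfy $\sum|c_P|\le n^j$. By inclusion–exclusion,

$$\sum_Pc_P3^{-|PR|}=\begin{cases}1,&R=I,\\(-1)^j\binom{|R|-1}{j}3^{-|R|},&R\ne I.\end{cases}$$

The second expression has modulus at most $2^{-j}/3$, because $2^j\binom{|R|-1}{j}\le3^{|R|-1}$.

Now expand

$$\sum_Pc_Pf(P\phi)=\sum_{R\text{ on }J^c,\ |R|\le2\ell}|\langle\phi|R|\psi\rangle|^2\sum_Pc_P3^{-|PR|}\mathbf 1[|PR|<\ell].$$

Dropping the indicator changes each inner sum by at most $n^j3^{-\ell}$. By Eqs. (11) and (12), the statistic $\sum_Pc_P\hat f(P\phi)$ estimates $|\langle\phi|\psi\rangle|^2$ with bias at most $2^{-j}+O(1/n)\le\epsilon/2$. Its modulus is at most $n^j2^{23\ell}=n^{O(j)}$. Hoeffding's inequality and a union bound complete the proof. ∎

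### Proof of Theorem 4

Constants in this proof may depend on $d$ and $w$. Choose $N=\lfloor n/(2d+2)\rfloor$ qubits at spacing $2d+2$. Their forward light cones are disjoint. The events that $UZ_iU^\dagger$ is diagonal are therefore independent, with a common probability $m$. A weight-one Pauli keeps weight one through a layer with probability $2/5$, so

$$m\ge\tfrac13(2/5)^d.\tag{13}$$

We construct two joint laws of $(\phi,\psi)$ that have different fidelities but give almost the same data.

*A polynomial.* Multiply $(1-z)(1-z/m)^w$ by the degree-$(w-1)$ Taylor polynomial of its reciprocal. The product is $1+O(z^w)$, and the sum of the moduli of its coefficients is at most

$$2(2/m)^w\sum_{i<w}\binom{w+i}{i}m^{-i}\le(8/m^2)^w.$$

Normalize that sum to one, and separate the positive and negative coefficients. This gives

$$q(z)=a+\kappa_+(z)-\kappa_-(z),\qquad a\ge(m^2/8)^w\ge6\epsilon.$$

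The polynomials $\kappa_\pm$ have nonnegative coefficients and contain only degrees at least $w$. In particular, $|\kappa_\pm(z)|\le|z|^w$ on $[-1,1]$. The polynomial $q$ vanishes at $1$ and has a zero of order $w$ at $m$.

*The two laws.* For $x,y\in\{\pm1\}^N$, write $\varrho=x\cdot y/N$. Powers of $\varrho$ have nonnegative Fourier coefficients, so

$$\kappa_\pm(\varrho)=\sum_Av_A^\pm\prod_{i\in A}x_iy_i,\qquad0\le v_A^\pm\le v:=\mathbb E_{\mathrm{unif}}|\varrho|^w=O(N^{-w/2}).$$

Draw $\phi$ from the Haar measure, and draw independent Gaussians $g_A\sim\mathcal N(0,v_A^\pm)$. Set

$$\Theta_g=\sum_Ag_A\prod_{i\in A}Z_i,\qquad\psi=e^{\mathrm i\Theta_g}\phi.$$

For either sign, $\psi$ is exactly Haar distributed. Writing $\Theta_g(x)$ for the eigenvalues, we have

$$\mathbb E_ge^{\mathrm i(\Theta_g(x)-\Theta_g(y))}=K_\pm(\varrho):=e^{\kappa_\pm(\varrho)-\kappa_\pm(1)}.$$

The two exponents are nonpositive and differ by $q(\varrho)$. Hence

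$$|K_+(\varrho)-K_-(\varrho)|\le|q(\varrho)|=O(|\varrho-m|^w).\tag{14}$$

*The fidelities differ.* Let $p_\phi$ be the standard basis distribution of $\phi$ on the chosen qubits, and put $\Lambda=2^N\max_xp_\phi(x)$. Each nonconstant $Z$-string has mean square expectation at most $2^{-n}$ in $\phi$. Thus $\mathbb E\Lambda\le1+2^{N-n/2}\le2$.

The overlap $\langle\phi|\psi\rangle$ has mean $e^{-\kappa_\pm(1)/2}$. Its variance is

$$\mathbb E_\phi\mathbb E_{x,y\sim p_\phi}[K_\pm(\varrho)-K_\pm(0)]\le v\,\mathbb E\Lambda=o(1).$$

So the fidelity converges in probability to $e^{-\kappa_\pm(1)}$. Since $\kappa_-(1)=\kappa_+(1)+a\le1$, the two limits differ by at least $a/e>2\epsilon$.

A valid procedure therefore identifies either sign with probability at least $0.9\cdot\frac23-o(1)$. It follows that the two joint laws of $\phi$ and the records have total variation distance at least $0.2-o(1)$.

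*One record barely depends on the sign.* Let $\nu$ be the law of a record of the maximally mixed state, and write $|\xi\rangle=U^\dagger|u\rangle$. A record of $\psi$ has density $2^n|\langle\xi|\psi\rangle|^2$ with respect to $\nu$. Let $\bar P_\pm$ be its law given $\phi$, averaged over $g$.

The densities of $\bar P_+$ and $\bar P_-$ differ by $2^n\langle\Delta_\xi\rangle_\phi$. Here $\Delta_\xi$ is the difference of the two averages of $e^{-\mathrm i\Theta_g}|\xi\rangle\langle\xi|e^{\mathrm i\Theta_g}$. It is traceless, so

$$\mathbb E_\phi(2^n\langle\Delta_\xi\rangle_\phi)^2\le\|\Delta_\xi\|_F^2=\mathbb E_{x,y\sim p_\xi}|K_+(\varrho)-K_-(\varrho)|^2.$$

After averaging over $\nu$, the signs $x_iy_i$ are independent with mean $m$. Indeed, for every $A$,

$$\mathbb E\prod_{i\in A}x_iy_i=\mathbb E_\nu\Big\langle\prod_{i\in A}Z_i\Big\rangle_\xi^2=m^{|A|}.$$

Therefore $\mathbb E|\varrho-m|^{2w}=O(N^{-w})$, and Eq. (14) gives

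$$\mathbb E_\phi\operatorname{TV}(\bar P_+,\bar P_-)=O(N^{-w/2}).\tag{15}$$

*The records are nearly independent.* Fix a sign. Since $\psi$ is Haar distributed, the density of a record has mean square at most 2. Its mean relative entropy with respect to $\nu$ is thus at most $\ln2$. The mutual information between $g$ and $t$ records, given $\phi$, is consequently at most $t\ln2$. Equivalently, the posterior of $g$ has mean relative entropy at most $t\ln2$ with respect to the prior.

Talagrand's (1996) inequality states that a law at relative entropy $h$ from a product Gaussian with variances at most $v$ can be coupled to it with $\mathbb E\|g-g'\|^2\le2vh$. By Parseval's identity,

$$\|e^{\mathrm i\Theta_g}\phi-e^{\mathrm i\Theta_{g'}}\phi\|^2\le\Lambda\|g-g'\|^2.$$

The distance between two unit vectors bounds the total variation distance between their records. By Cauchy–Schwarz, the law of record $t+1$, given $\phi$ and the earlier records, is at expected distance at most $2\sqrt{vt}$ from $\bar P_\pm$.

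Replacing the records one at a time shows that their joint law is at expected distance at most $2\sqrt v\,T^{3/2}$ from $\bar P_\pm^{\otimes T}$. With Eq. (15), we obtain

$$0.2-o(1)\le O\big(T^{3/2}N^{-w/4}+TN^{-w/2}\big).$$

Hence $T=\Omega(N^{w/6})$. ∎

### Proof of Theorem 5

The states $\psi_{x,\pm}=(|x\rangle\pm|\bar x\rangle)/\sqrt2$, with one $x$ from each complementary pair of bit strings, form an orthonormal basis. Their uniform distribution is therefore a 1-design.

Any set of probability at least $0.9$ contains both $\psi_{x,+}$ and $\psi_{x,-}$ for some $x$. With $\phi=\psi_{x,+}$, the procedure must distinguish these two inputs with probability at least $2/3$.

For every $i$, we have $\psi_{x,-}=\pm Z_i\psi_{x,+}$. Whenever some $UZ_iU^\dagger$ is diagonal, the two inputs have identical outcome distributions. Using the $N$ qubits from the previous proof, the laws of $T$ records are at total variation distance at most $T(1-m)^N$. This must be at least $1/3$, and Eq. (13) gives the claim. ∎
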